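# Multi-message Authentication over a Wiretap Channel: A Short Proof by Induction on the First Move

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhang, Cheng, Zhang, Yang, Qin and Shen showed that one key can authenticate polynomially many messages if each tag is computed by an $\varepsilon$-almost weak universal hash function, with $\varepsilon$ negligible, and is sent with a strongly secure wiretap code. We give a short, self-contained proof of their theorem. As in their proof, the reliability and secrecy conditions of the code are applied to the tags that the sender transmits. If the decoding error and the leakage of these tags are at most $e^{-cn}$, then an adaptive adversary who sees $t$ authentications and makes $q$ attacks succeeds with probability at most $q\varepsilon+2te^{-cn/2}$. The proof is one induction, which removes the adversary's first move. We also show that a code which is secure only for uniform inputs suffices when the tags are uniform, but not for every almost weak universal family.

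## I. Introduction

Message authentication lets a receiver Bob check that a message comes unaltered from a sender Alice. Over a noiseless channel, an adversary Oscar with unlimited computing power learns about the shared key from the tags he sees, so a fixed key wears out [2], [3]. Channel noise can prevent this. In the protocol of Chen *et al.* [1], the message travels in public and its hash value is protected by a wiretap code. Their main theorem [1, Theorem 1] says that the key can then be reused polynomially many times.

The proof in [1] follows Oscar's knowledge of the key through the whole interaction. It bounds the accumulated conditional mutual information and converts it into a statistical distance. It then discards one exceptional set of message sequences and another of channel outputs, and estimates three kinds of attack on what remains.

We look only at Oscar's *first* move. When he makes it, the key is exactly uniform, so the assumptions on the code and the hash family apply as they stand. What he observes is nearly independent of the key. At a small cost it can therefore be replaced by a constant, and this leaves an adversary with one move fewer who again faces a uniform key.

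The contributions are as follows.

- We prove the theorem of [1] by this induction, under the same use of the code's conditions. The proof needs no chain rule over rounds, no posterior distribution of the key and no exceptional sets. Its one analytic ingredient, a weak form of Pinsker's inequality, is proved below.
- The proof covers adaptively chosen messages and an Oscar who sees Bob's decisions. For $q=t$ it gives the bound $t\varepsilon+2te^{-cn/2}$, in place of $t\varepsilon+4t^2e^{-cn/8}$ in [1].
- The definition of a secure code in [1] does not specify the input distribution. We prove the theorem for the distribution to which [1] applies that definition, namely that of the tag. If the definition is instead read as referring only to uniform inputs, the theorem still holds for uniform tags, but is false in general.

Section II reviews earlier work. Sections III and IV give the definitions, and Section V describes the protocol and the attacks. Section VI proves the theorem. Section VII, which the proof does not use, treats codes designed for uniform inputs. Section VIII concludes.

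## II. Related Work

### A. Secure Transmission

The wiretap channel is due to Wyner [4] and was generalized by Csiszár and Körner [5]. Csiszár [6] obtained codes with exponentially small error and leakage. Bellare, Tessaro and Vardy [7] stressed the difference between secrecy for uniform inputs and secrecy for all inputs. That difference underlies Section VII.

### B. Message Authentication

Wegman and Carter [8] reuse one hash function by hiding each tag with a fresh one-time pad. Portmann [9] analyzed their scheme when Bob's decisions are visible.

Over a wiretap channel, Lai, El Gamal and Poor [10] proved that a key can be reused, by bounding the information leaked about it. Chen, Jiang and Qin [11] combined hashing with a specially built code and allowed adaptive attacks with visible decisions. Their proof also starts from a chain-rule bound on the total leakage. These two papers and [1] are the closest to ours. The framework of [1] is pursued in the journal articles [12], [13]; our comparison of proofs does not extend to the full texts of those two.

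The techniques we use are standard. Proposition 1 is an "identical until bad" argument [14], and Lemma 2 is a hybrid argument [15] written as an induction. Lemma 1 is the classical comparison of statistical distance, Hellinger distance and divergence [16, Section 2.4]. Our contribution is to arrange them so that the leakage is evaluated only for a single transmission under a uniform key.

## III. Preliminaries

**Notations.** All sets are finite and logarithms are natural. A leakage bound in bits implies the same bound in nats. A function of $n$ is *negligible* if its product with every polynomial tends to zero. The sets $\mathcal M$, $\mathcal S$, $\mathcal K$ of messages, tags and keys may depend on the block length $n$, as may $\varepsilon$. The key $K$ is uniform on $\mathcal K$.

### A. Universal Hash Functions

**Definition 1.** A family $\Psi=\{\psi_k:\mathcal M\to\mathcal S\}_{k\in\mathcal K}$ is *$\varepsilon$-almost weak universal* ($\varepsilon$-AWU$_2$) if, for all $s$ and all $m\ne m'$,

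$$\Pr[\psi_K(m)=s]\le\varepsilon,\qquad \Pr[\psi_K(m)=\psi_K(m')]\le\varepsilon. \tag{1}$$

Following [1], it is *$\varepsilon$-AU$_2$* if in addition every $\psi_K(m)$ is uniform on $\mathcal S$.

### B. Wiretap Codes

A wiretap channel $(W_1,W_2)$ takes an input $X^n$ and gives $Y^n$ to Bob and $Z^n$ to Oscar. The two outputs may be correlated. A code consists of a randomized encoder $f_n:\mathcal S\to\mathcal X^n$ and a decoder $g_n:\mathcal Y^n\to\mathcal S\cup\{\perp\}$. Every transmission uses fresh encoder randomness and channel noise.

**Definition 2.** Let $c>0$. The code is *strongly secure for the input $S$, with exponent $c$*, if sending $f_n(S)$ gives

$$\Pr[g_n(Y^n)\ne S]\le e^{-cn},\qquad I(S;Z^n)\le e^{-cn}. \tag{2}$$

These are the conditions of [1, Definition 2], with the input made explicit. In [1, Proposition 1] they are applied to the tag $S=\psi_K(M)$ of the message being authenticated, and we do the same.

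## IV. System Model

### A. Authentication Model

Alice and Bob share $K$. They are linked by the wiretap channel and by a public noiseless channel that Oscar controls. Oscar also has a noiseless channel to Bob. To authenticate $m$, Alice sends $m$ in public and a codeword over the wiretap channel. Bob accepts or rejects each pair $(m',y^n)$ that reaches him.

### B. Adversary Model

Oscar has unlimited computing power and sees all of Bob's decisions. He may take the following actions adaptively and in any order.

1. **Query.** He has Alice authenticate a message $m$ and observes $Z^n$. He may let the pair $(m,Y^n)$ reach Bob, which we call an *honest delivery*.
2. **Injection.** He sends Bob a pair $(m',y^n)$ of his choice. This covers the impersonation and Type II substitution attacks of [1].
3. **Substitution.** He makes Bob check $(m',Y^n)$, where $Y^n$ is Bob's output from an earlier query $m\ne m'$. This covers the Type I attack of [1].

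Injections and substitutions are *attacks*, and $\mathrm{Succ}$ is the event that Bob accepts at least one attack. An accepted injection counts even if Alice has already authenticated $m'$. Oscar is stopped if he tries to exceed $t$ queries or $q$ attacks.

### C. Security Definition

**Definition 3.** A protocol is *$t(n)$-secure* if it has the following two properties.

- **Completeness.** Without Oscar, Bob rejects Alice's message with probability exponentially small in $n$.
- **Authentication.** $\Pr(\mathrm{Succ})$ is negligible for every Oscar with at most $t(n)$ queries and polynomially many attacks.

The proof in [1] likewise bounds the number of attacks, by $t(n)$. Some bound is necessary, since Oscar could otherwise try every pair.

## V. Authentication of Multiple Messages

### A. Authentication Framework

The protocol $\Pi$ of [1] uses the same key for every message.

1. Alice sends $m$ in public and $f_n(\psi_K(m))$ over the wiretap channel.
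2. Bob accepts $(m',y^n)$ if and only if $g_n(y^n)=\psi_K(m')$.

### B. Analysis of Attacks

We regard each of Oscar's actions as a *move*: an experiment on the key that may raise an alarm and that returns an output. "None" below means a constant output.

| Move | Raises an alarm if | Output |
|---|---|---|
| Query $m$ | $g_n(Y^n)\ne\psi_K(m)$ | $Z^n$ |
| Injection of $(m',y^n)$ | $\psi_K(m')=g_n(y^n)$ | none |
| Substitution of $m'$ for $m\ne m'$ | $\psi_K(m')=\psi_K(m)$ | none |

A *strategy* is a finite decision tree that selects each move from the earlier outputs. It does not see the alarms and is not stopped by them. By averaging over Oscar's coins, we may assume that he is deterministic.

**Proposition 1.** *For every such Oscar there is a strategy, with at most $t$ queries and $q$ other moves on each branch, such that $\Pr(\mathrm{Succ})\le\Pr(\text{some alarm})$.*

*Proof.* Run Oscar and perform the moves that correspond to his actions. Tell him that every honest delivery is accepted and every attack is rejected. Compare this with the real execution under the same key, encoder randomness and noise.

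Until an alarm is raised, every $Y^n$ decodes to the tag that was sent. So Bob accepts the honest deliveries, and he accepts an attack exactly when its move raises an alarm. Hence, if there is no alarm, the two executions coincide and no attack is accepted. ∎

## VI. Security Analysis

### A. Security Theorem

Case (a) below is the chosen-message model. Case (b) is the setting in which [1] carries out its estimates, where the messages are independent of the key.

**Theorem 1.** *Let $\Psi$ be $\varepsilon$-AWU$_2$ and let $c>0$. Suppose that one of the following holds for all large $n$.*

*(a) Oscar chooses the messages, and the code satisfies (2) for $S=\psi_K(m)$, for every $m\in\mathcal M$.*

*(b) The messages $M_1,\dots,M_t$ come from a source independent of the key, with any joint distribution, and the code satisfies (2) for each $S=\psi_K(M_j)$.*

*Then, for all large $n$, Bob rejects a message with probability at most $e^{-cn}$ when Oscar is absent, and every Oscar with at most $t$ queries and $q$ attacks has*

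$$\Pr(\mathrm{Succ})\le q\varepsilon+2t\,e^{-cn/2}. \tag{3}$$

*In particular, if $\varepsilon$ is negligible, then $\Pi$ is $t(n)$-secure for every polynomial $t(\cdot)$.*

### B. Proof of Theorem 1

The first lemma gives the cost of replacing an observation by a constant.

**Lemma 1.** *For any random variables $K,Z$ and any function $w$ with values in $[0,1]$,*

$$\mathbb E\,w(K,Z)\le\max_z\mathbb E\,w(K,z)+\sqrt{I(K;Z)}.$$

*Proof.* Let $P=P_{KZ}$ and $Q=P_KP_Z$. Since $\ln x\ge1-1/x$,

$$I(K;Z)=2\sum P\ln\sqrt{P/Q}\ \ge\ 2-2\sum\sqrt{PQ}=\sum(\sqrt P-\sqrt Q)^2.$$

By Cauchy–Schwarz and $\sum(\sqrt P+\sqrt Q)^2\le4$,

$$\sum w\,(P-Q)\le\tfrac12\sum|\sqrt P-\sqrt Q|\,(\sqrt P+\sqrt Q)\le\sqrt{I(K;Z)}.$$

Finally, $\sum wQ$ is an average over $z$ of $\mathbb E\,w(K,z)$. ∎

Define the *cost* of a move $a$ with output $Z$ as

$$\gamma(a)=\Pr[a\text{ raises an alarm}]+\sqrt{I(K;Z)}.$$

Both terms are computed for $a$ performed on its own with a uniform key. The cost is therefore a fixed number that does not depend on any history.

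**Lemma 2.** *If the costs along every branch of a strategy sum to at most $B$, then $\Pr(\text{some alarm})\le B$.*

*Proof.* We use induction on the depth. A strategy with no moves raises no alarm. Otherwise, let $a$ be the first move and $Z$ its output. Let $w(k,z)$ be the probability that the subtree for output $z$, run on its own with key $k$, raises an alarm.

That subtree is a strategy of smaller depth whose branches cost at most $B-\gamma(a)$. By induction, $\mathbb E\,w(K,z)\le B-\gamma(a)$ for every fixed $z$.

The moves after $a$ use fresh randomness, so the probability that at least one of them raises an alarm is $\mathbb E\,w(K,Z)$. The union bound and Lemma 1 give

$$\Pr(\text{some alarm})\le\Pr[a\text{ raises an alarm}]+\big(B-\gamma(a)\big)+\sqrt{I(K;Z)}=B.\qquad∎$$

*Proof of Theorem 1.* Completeness is the first inequality of (2). For authentication, Proposition 1 and Lemma 2 show that it suffices to add up the costs. By (1), an attack costs at most $\varepsilon$, since its output is constant. A query $m$ sends $S=\psi_K(m)$, and $Z^n$ depends on $K$ only through $S$. Its cost is therefore

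$$\gamma(m)=\Pr[g_n(Y^n)\ne S]+\sqrt{I(S;Z^n)}.$$

In case (a), (2) gives $\gamma(m)\le2e^{-cn/2}$, and (3) follows.

In case (b), condition on all the messages. The key remains uniform, so averaging the resulting bound gives $\Pr(\mathrm{Succ})\le q\varepsilon+\sum_j\mathbb E\,\gamma(M_j)$. For $S=\psi_K(M_j)$ we have $I(S;Z^n|M_j)\le I(S,M_j;Z^n)=I(S;Z^n)$. Concavity of the square root and (2) now give $\mathbb E\,\gamma(M_j)\le2e^{-cn/2}$, and (3) follows again. ∎

## VII. Codes Designed for Uniform Inputs

Hypothesis (a) is immediate for a code that satisfies (2) for every input distribution. Many codes, however, are specified only for a uniform input. We now show when that is enough.

### A. Sufficient Conditions

**Proposition 2.** *Suppose that (2) holds for a uniform input and that $\Pr[\psi_K(m)=s]\le L/|\mathcal S|$ for all $m,s$. Then every input $S=\psi_K(m)$ has error probability and leakage at most $Le^{-cn}$.*

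*Proof.* The error probability is an average of nonnegative terms whose weights grow by a factor of at most $L$. For the leakage, let $V_s$ be the distribution of $Z^n$ given the input $s$, let $\bar V$ be the uniform average of the $V_s$, and let $D$ denote divergence. Then

$$I(S;Z^n)=\sum_sP_S(s)D(V_s\|\bar V)-D(P_{Z^n}\|\bar V)\le\frac{L}{|\mathcal S|}\sum_sD(V_s\|\bar V).$$

The right side is $L$ times the leakage for a uniform input. ∎

**Corollary 1.** *If (2) holds for a uniform input and $\Psi$ is $\varepsilon$-AU$_2$, then (3) holds for adaptively chosen messages.*

This is the case $L=1$, and it covers the AU$_2$ families used in the existence and rate results of [1].

Any $\varepsilon$-AWU$_2$ family can also be brought into this case. Number the tags modulo $|\mathcal S|$, append one uniform $b$ to the key, and use the tag $\psi_k(m)+b$ with the same $b$ for all messages. The collisions are unchanged, and each tag now has probability $1/|\mathcal S|$, which is at most $\varepsilon$ by (1).

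### B. A Counterexample

Some link between the code and the distribution of the tags is necessary.

**Proposition 3.** *There are a wiretap channel, a code satisfying (2) for a uniform input and all large $n$, and a $2^{-n}$-AWU$_2$ family, for which three queries let Oscar forge a new message with certainty.*

*Proof.* Let $\mathcal X=\{0,1,2,3,4\}$ and let $W_1$ be noiseless. Let $W_2$ preserve $0$ and $1$ and map $2,3,4$ to one erasure symbol. Take $\mathcal S=\{0,1\}^n\cup\{2,3,4\}^n$, with the encoder and decoder acting as the identity on $\mathcal S$. There are no decoding errors.

A uniform $S$ lies in $\{0,1\}^n$ with probability $p=2^n/(2^n+3^n)$. With $h$ the binary entropy,

$$I(S;Z^n)=H(Z^n)=h(p)+pn\ln2=O\big(n(2/3)^n\big).$$

So (2) holds with $c=1/3$ for large $n$.

Identify $\{0,1\}^n$ with the field $F$ of order $2^n$. For $k\in F^3$ and $m\in F^2$, put

$$\psi_k(m)=k_0+k_1m_1+k_2m_2.$$

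This family is $2^{-n}$-AWU$_2$, but Oscar sees all of its tags without erasures. The queries $(0,0)$, $(1,0)$ and $(0,1)$ reveal $k$. He then injects the message $(1,1)$ with its correct tag. ∎

## VIII. Conclusion

We have proved the multi-message authentication theorem of [1] by induction on the adversary's first move, for codes that are reliable and secret on the tags actually sent. Each attack adds at most $\varepsilon$ to the probability of success. Each query adds at most its error probability plus the square root of its leakage, both measured under a uniform key. For codes guaranteed only on uniform inputs, the same bound holds with uniform tags and can fail without them.
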